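\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\z}{\mathbf z}
\newcommand{\ulim}{\lim\nolimits_{\mathcal U}}

\begin{document}
\title{Acquisition Games with Keys: Existence and Limits of Equilibria under Overlapping Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic games with a deadline in which each agent controls the bounded rates of her own Poisson search clocks. Each clock is observed by a fixed set of agents that contains its owner. These sets may overlap in any way, and payoffs may depend on the whole history. We enlarge such a game by giving each search a continuum of payoff-irrelevant \emph{keys}: the owner chooses how hard to try each key, and whoever observes a contact also observes the key that made it. We prove that the enlarged game always has a Nash equilibrium in pure strategies that are open loop between information updates. We also prove that its equilibrium outcomes are exactly the limits, as $\varepsilon\to0$, of the outcomes of $\varepsilon$-equilibria of the original game. The proof combines hypergraph limits with secret sharing. Some enlargement is necessary. We give a finite-state, time-homogeneous game with a single public contact that has no Nash equilibrium, even when public lotteries are drawn at the start and at that contact.
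\end{abstract}

\section{Introduction}

In the acquisition games of Kavitha, Maheshwari and Altman \cite{KMA} and of Singh and Kavitha \cite{SK}, agents search for locks with Poisson clocks whose rates they control. An agent sees only her own contacts. These papers use policies that are open loop until the next information update, and they find threshold equilibria. Their solution rests on a special rule: whoever loses the first lock is out of the race. The authors of \cite{KMA} propose the same policies for the whole range of games between no information and full information, the two extremes studied in \cite{Altman}. The first question for this programme is whether there is an equilibrium to be found when some contacts are seen by several agents and others are not.

The obstacle is that a contact time seen by two agents is a continuous common signal. Agents can coordinate on finer and finer digits of it, and this coordination disappears in the limit. Overlapping observations make matters worse. There need be no public history on which to run a backward induction. Moreover, the fine digits of a product $t_1t_2$ of two contact times are known to those who saw both contacts, and are almost independent of either time. So every \emph{set} of contacts can carry a correlation of its own.

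We show that one simple addition to the model accounts for all these correlations. A lock can be opened by any of a continuum of keys, all equally good. The searching agent divides her effort among the keys, and a contact reveals the successful key to those who observe it. A miner who publishes a block together with its nonce is a convenient picture. Our results hold for a finite deadline, bounded rates, and clocks that each have a fixed audience and at most one controller, who belongs to that audience.
\begin{itemize}
\item The game with keys always has a pure Nash equilibrium (Theorem \ref{T1}).
\item Its equilibrium outcomes are exactly the limits of approximate equilibrium outcomes of the game without keys (Theorem \ref{T2}). Thus keys supply every missing limit and add nothing else.
\item Without keys there may be no equilibrium, even if payoffs depend only on the order of finitely many contacts and a public lottery accompanies the one shared contact (Theorem \ref{T3}).
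\end{itemize}

Our approach is to read a sequence of strategies as a sequence of weighted hypergraphs whose vertices are contact times. Its limit depends on one new random variable for each finite set of contacts. We split that variable into additive shares and store one share in the key of each contact of the set. An agent then knows the variable precisely when she has seen the whole set. A symmetry argument shows that she gains nothing by manipulating individual shares.

Several existence results avoid shared continuous signals altogether. Milgrom and Weber \cite{MW} assume absolutely continuous information, and Greinecker, Meier and Podczeck \cite{GMP} assume suitably noisy signals in dynamic games. The loss of coordination in the limit is the strategic entanglement of Myerson and Reny \cite{MR}. When common signals are present, Jacobovic, Levy and Solan \cite{JLS} obtain equilibria of one-shot games with finite actions and nested information. For general information, Stinchcombe \cite{St} obtains correlated equilibria of one-shot games, and Khan, Pedersen and Stinchcombe \cite{KPS} obtain finitely additive equilibria. In continuous time, Gensbittel \cite{Ge} treats zero-sum games with asymmetric information. Levy \cite{L13,L21} treats nonzero-sum games with an observed state, where Markov equilibria exist with public correlation but can fail without it when the data depend irregularly on time.

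The closest in spirit are the theorems of Harris, Reny and Robson \cite{HRR} and of Manelli \cite{Ma}. They restore existence by adding public randomization to games with observed actions, and cheap talk to signalling games. We know of no earlier result of this kind for arbitrarily overlapping observations. Our equilibria are Nash equilibria in ordinary Borel strategies and need no mediator.

We borrow several tools. The factorization of the likelihood is a static reduction in the manner of Witsenhausen \cite{Wi}, and Lemma \ref{L1} is a form of Kuhn's theorem \cite{Ku}. Lemma \ref{L3} adapts the Euclidean correspondence of Elek and Szegedy \cite{ES}. Additive shares are familiar from jointly controlled lotteries \cite{AM}. The ergodic contradiction that ends our example follows the idea of Simon \cite{Si}, Hellman \cite{He} and Levy \cite{L13b}.

\section{Problem statement}

There are $n$ agents, a deadline $T<\infty$ and a finite set $K$ of clocks. A ring of a clock is called a \emph{contact}. A clock may ring any number of times.

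\noindent{\bf Information structure:} Each clock $k$ has an \emph{audience} $A_k\subseteq\{1,\dots,n\}$. It is either owned by one agent of $A_k$ or is a chance clock. At each contact a \emph{result} $\sigma$ is drawn from a finite set. Every $i\in A_k$ observes the clock $k$, the time, and a signal $s^i(\sigma)$. The other agents do not notice the contact. The probabilities of the results and the rates of the chance clocks are Borel functions of the time and the past history. All rates are at most a constant $B\ge1$.

\noindent{\bf Histories:} A history $h$ is a finite list of contacts $(k_\ell,\sigma_\ell,t_\ell)$ with increasing times in $[0,T]$. Its length is $|h|$, and its \emph{word} is the list with the times erased. The private history $h^i$ is what agent $i$ observes of $h$. We write $dh$ for Lebesgue measure on the times, summed over words. Note that $\int C^{|h|}dh<\infty$ for every $C$.

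\noindent{\bf Strategy:} For each clock $k$ that she owns, agent $i$ chooses a Borel rate
\[
a_k(h^i,t)\in[\alpha_k(w),\beta_k(w)]\subseteq[0,B].
\]
Here $w$ is the word of $h^i$, and $t$ is later than the last contact of $h^i$. Thus she picks a new open loop policy at each information update. The bounds are part of the data. They can close a clock, or impose an order on the locks.

\noindent{\bf Rewards/Costs:} Agent $i$ receives $u^i(h)$, where $h$ is the history at the deadline. We only require $u^i$ to be \emph{admissible}, meaning that it is Borel and $|u^i(h)|\le C^{1+|h|}$ for some $C$. A running cost $\nu\int a_k\,dt$ is included, because it has the same expectation as a charge $\nu$ for each contact of $k$. The games of \cite{KMA,SK} have one clock per agent, seen by her alone, whose result tells her whether she was first.

\noindent{\bf Keys:} We call the above the \emph{plain game}, and call $x=t$ the \emph{mark} of a contact. In the \emph{keyed game} the mark is $x=(t,\kappa)$, with a key $\kappa\in[0,1)$ that the audience also observes. The owner chooses an intensity $a_k(h^i,x)\in[\alpha_k(w),\beta_k(w)]$ with respect to $dx=dt\,d\kappa$. The total rate $\int a_k\,d\kappa$ therefore obeys the same bounds as before. Chance clocks have uniform keys. Payoffs, results and chance rates do not depend on keys. In both games $t(x)$ is the time of the mark $x$, and in the keyed game $dh$ also integrates over keys.

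\noindent{\bf Game formulation:} Let $a$ be a strategy of one agent, $h$ a private history, and $t$ a time no earlier than its last contact. Write $h_{<t}$ for the part of $h$ before $t$, and put
\begin{equation}\label{eR}
R^a(h,t)=\prod_{\ell:\,k_\ell\text{ own}}a_{k_\ell}(h_{<t_\ell},x_\ell)\;
\exp\Big(-\sum_{k\text{ own}}\int_{t(x)\le t}a_k(h_{<t(x)},x)\,dx\Big),\qquad L^a(h)=R^a(h,T).
\end{equation}
Under a profile $a=(a^1,\dots,a^n)$ the final history has density $p(h)\prod_jL^{a^j}(h^j)$. The factor $p(h)\le B^{|h|}$ collects the result probabilities and the likelihood of the chance clocks. For an admissible function $f$ of the plain history, define
\[
\langle f,a\rangle=\int f(h)\prod_jL^{a^j}(h^j)\,dh .
\]
The utility of agent $i$ is $U^i(a)=\langle f^i,a\rangle$, where $f^i=u^ip$. A profile is an $\varepsilon$-equilibrium if no agent gains more than $\varepsilon$ by deviating, and a Nash equilibrium (NE) if this holds with $\varepsilon=0$. Lemma \ref{L1} shows that mixed strategies add nothing.

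The \emph{outcome} of a profile is the law of the final history with the keys erased. Outcomes \emph{converge} if the probabilities of all Borel sets converge. Their densities are dominated by one integrable function, so this is weak convergence in $L^1(dh)$ within a compact metrizable set.

\subsection{Important results}

\begin{thm}{\bf[Existence]}\label{T1}
Every keyed game has an NE in pure strategies. It can be chosen to ignore the keys of all clocks whose audience has at most one member.
\end{thm}

\begin{thm}{\bf[Limits]}\label{T2}
A law $\mu$ on plain histories is the outcome of an NE of the keyed game if and only if there are $\varepsilon_m$-equilibria of the plain game, with $\varepsilon_m\to0$, whose outcomes converge to $\mu$. The set of these laws is nonempty and compact.
\end{thm}

\begin{thm}{\bf[A lottery is not enough]}\label{T3}
There is a plain game with four agents that has no NE, pure or mixed, and has the following properties.
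\begin{enumerate}
\item Each clock rings at most once, and the chance rates do not depend on time.
\item Payoffs depend only on which clocks ring and in what order.
\item One clock is seen by all agents, and every other clock by at most one.
\end{enumerate}
The game still has no NE if all agents observe an independent lottery at time $0$ and another at the public contact.
\end{thm}

By Theorem \ref{T1}, the plain game itself has a pure NE when every audience has at most one member. This covers the information structure of \cite{KMA,SK} under any prize rule, including overtaking and a separate prize for each lock. That special case is also within reach of the method of \cite{MW}. The substance of Theorems \ref{T1} and \ref{T2} lies in the shared clocks.

In Sections \ref{S3} and \ref{S4} we rescale time so that $T=1$. The proofs of the lemmas are in the Appendix.

\section{Approximate equilibria}\label{S3}

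\begin{lemma}\label{L1}
In either game, let $(a^\rho)$ be a jointly Borel family of strategies of one agent, and let $\rho$ be random. Define
\begin{equation}\label{emix}
\bar a_k(h,x)=\frac{E\big[R^{a^\rho}(h,t(x))\,a^\rho_k(h,x)\big]}{E\big[R^{a^\rho}(h,t(x))\big]},
\end{equation}
with the value $\alpha_k(w)$ when the denominator is zero. Then $\bar a$ is a strategy and $L^{\bar a}=E[L^{a^\rho}]$.
\end{lemma}

We call $\bar a$ the \emph{average} of the family.

Divide $[0,1]$ into cells of length $\delta$, and fix an integer $r$. A history is \emph{separated} if its contacts lie in distinct cells. A \emph{box} is the set of separated histories that have a given word of length at most $r$ and a given cell for each contact. For a function $f$ of plain histories, full or private, let $\Pi f$ be its average on each box, and let $\Pi f=0$ outside the boxes.

Put $\|f\|=\int|f|B^{|h|}dh$. For every plain or keyed profile $a$,
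\begin{equation}\label{ePi}
|\langle f,a\rangle-\langle\Pi f,a\rangle|\le\|f-\Pi f\| .
\end{equation}
For admissible $f$, the right side tends to $0$ when $\delta\to0$ and then $r\to\infty$.

Let $\Phi$ be a measure-preserving map from the marks of either game to $[0,1]$, such that $\Phi x$ lies in the cell of $t(x)$. For a plain strategy $b$, define
\[
b^\Phi_k(h,x)=b_k(\Phi h,\Phi x)
\]
if $h$ followed by $x$ is separated, and $b^\Phi_k(h,x)=\alpha_k(w)$ otherwise.

\begin{lemma}\label{L2}
If $h$ is a separated private history with $|h|\le r$, then $|L^{b^\Phi}(h)-L^b(\Phi h)|\le C_r\delta$. The constant depends only on $r$, $B$ and $|K|$.
\end{lemma}

\begin{prop}\label{P1}
The plain game has an $\varepsilon$-equilibrium for every $\varepsilon>0$.
\end{prop}

\noindent{\bf Proof:} Fix $\eta>0$. Choose $r$ so that $\|f^i-\Pi f^i\|\le\eta$ for all $i$ and all small $\delta$. Consider the utilities
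\[
\tilde U^i(b)=\int\Pi f^i(h)\prod_j(\Pi L^{b^j})(h^j)\,dh .
\]
They are multilinear in the vectors $\Pi L^{b^j}$, which range over bounded subsets of finite-dimensional spaces. Choose finitely many strategies whose vectors are sufficiently dense in these sets. Nash's theorem and Lemma \ref{L1} then give an $\eta$-equilibrium $b$ for $\tilde U$.

Let $\Phi$ rotate each cell by an independent uniform angle, and let $\hat b^j$ be the average of $(b^j)^\Phi$. By Lemmas \ref{L1} and \ref{L2}, $|L^{\hat b^j}-\Pi L^{b^j}|\le C_r\delta$ on every box. For any plain strategy $c$ of agent $i$,
\[
\int\Pi f^i(h)\,L^c(h^i)\prod_{j\ne i}(\Pi L^{b^j})(h^j)\,dh=\tilde U^i(c,b^{-i}),
\]
because all factors except $L^c$ are constant on each box. So, for small $\delta$, inequality \eqref{ePi} gives
\[
|U^i(c,\hat b^{-i})-\tilde U^i(c,b^{-i})|\le2\eta,\qquad|U^i(\hat b)-\tilde U^i(b)|\le2\eta ,
\]
uniformly in $c$. Hence $\hat b$ is a $5\eta$-equilibrium. \eop

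\begin{prop}\label{P2}
The outcome of any NE $a$ of the keyed game is a limit of outcomes of $\varepsilon_m$-equilibria of the plain game, with $\varepsilon_m\to0$.
\end{prop}

\noindent{\bf Proof:} We use the position of a time within its cell as a key. Take $\Phi(t,\kappa)=\delta(\lfloor t/\delta\rfloor+\kappa)$. This maps each keyed box onto the corresponding plain box and preserves measure. By \eqref{ePi} and Lemma \ref{L2}, for admissible $f$,
\begin{equation}\label{eunif}
\sup_{b\text{ plain}}|\langle f,b^\Phi\rangle-\langle f,b\rangle|\longrightarrow0\qquad(\delta\to0).
\end{equation}
Indeed, the supremum is at most $2\|f-\Pi f\|+C_{f,r}\delta$ for every $r$.

A plain time determines, through $\Phi$, a cell and a key. So we can define a plain profile $b_\delta$ as follows. For separated $(h,x)$, let $b_{\delta,k}(\Phi h,\Phi x)$ be the average of $a_k(h,x)$ as the times vary within their cells and the keys stay fixed. Elsewhere use the lower bound $\alpha_k(w)$.

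Then $b_\delta^\Phi\to a$ in $L^1$ for each word and clock. By \eqref{eR}, the likelihoods $L$ also converge in $L^1$ for each word. Long words contribute uniformly little. Hence replacing $b_\delta^\Phi$ by $a$ for any set of agents changes $\langle f,\cdot\rangle$ by $o(1)$, uniformly in the strategies of the others. Together with \eqref{eunif}, this gives, uniformly in plain deviations $c$,
\[
U^i(c,b_\delta^{-i})=U^i(c^\Phi,a^{-i})+o(1)\le U^i(a)+o(1)=U^i(b_\delta)+o(1).
\]
Taking $f=p\ind_E$ for Borel sets $E$ shows that the outcomes converge. \eop

\section{Limit game}\label{S4}

We now prove the converse of Proposition \ref{P2}. Call the $j$-th contact of clock $k$ the \emph{slot} $(k,j)$. Audiences are fixed, so an agent knows the slot of every contact she observes. The letters $S,S',J$ denote finite sets of slots.

For a private word $w$ and an own clock $k$, let $S(w,k)$ consist of the slots of $w$ and the next slot of $k$. A strategy is a countable family of functions $a_{w,k}$ of the marks in $S(w,k)$. We extend them arbitrarily, within the rate bounds, to times that are out of order.

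\subsection{Coordinates for the limit}

Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. Let $\Omega$ be the ultrapower of $[0,1]$, whose points are classes of sequences $(x_m)$. Give each $\Omega^S$ its Loeb probability measure. We use the following standard facts \cite{Lo}, \cite[Ch.~3]{AFHL}.

\smallskip
\noindent{\bf (L)} \emph{If $F_m$ are uniformly bounded Borel functions on $[0,1]^S$, then $\ulim F_m(x_m)$ is a measurable function on $\Omega^S$, and its integral is $\ulim\int F_m$. Every bounded measurable function on $\Omega^S$ is almost everywhere of this form.}
\smallskip

We denote this function by $\ulim F_m$. For $J\subseteq S$, the projection $\Omega^S\to\Omega^J$ preserves measure. We regard functions on $\Omega^J$ as functions on $\Omega^S$, and write $\F_J$ for the $\sigma$-algebra they generate. Testing against such functions and using (L) gives
\begin{equation}\label{econd}
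E[\ulim F_m\mid\F_J]=\ulim\int F_m\,dx_{S\setminus J}.
\end{equation}
The times $t_e=\ulim x_{e,m}$ of the slots $e$ are independent and uniform. For a fixed bounded Borel $F$ we have $\ulim F=F((t_e)_e)$ almost everywhere. This is clear for continuous $F$, and follows in general by approximation in $L^1$.

\begin{lemma}\label{L3}
Suppose that countably many bounded functions are given, each $\F_S$-measurable for some $S$. There are $\F_S$-measurable variables $\xi_S$, one for each nonempty $S$, with the following properties. Write $\z_S=\big((t_e)_{e\in S},(\xi_{S'})_{\emptyset\ne S'\subseteq S}\big)$.
\begin{enumerate}
\item[(a)] For $J\subseteq S$, the coordinates of $\z_S$ that are not coordinates of $\z_J$ are independent, uniform on $[0,1]$, and jointly independent of $\F_J$.
\item[(b)] Each given $\F_S$-measurable function is almost everywhere a Borel function of $\z_S$.
\end{enumerate}
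\end{lemma}

\subsection{Storing the coordinates in keys}

Atomless standard probability spaces are isomorphic. So we may identify the key of slot $e$ with a point $(\kappa_{e,S})_{S\ni e}$ of a countable product of circles $\mathbb R/\mathbb Z$, with Haar measure. In the keyed game, define
\begin{equation}\label{eshare}
\xi_S=\sum_{e\in S}\kappa_{e,S}\pmod 1,
\end{equation}
and form $\z_S$ as before.

If $S'\not\subseteq J$, the sum for $\xi_{S'}$ contains a share that belongs to a slot outside $J$ and occurs in no other sum. Hence property (a) also holds for independent uniform marks, with $\F_J$ generated by the marks in $J$. In particular, $\z_S$ has the same law in both settings.

Call a keyed strategy $b$ \emph{reduced} if each $b_{w,k}$ is a Borel function of $\z_{S(w,k)}$. These functions can also be evaluated on the ultrapower. We say that plain strategies $b_m$ \emph{represent} $b$ if
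\[
\ulim(b_m)_{w,k}=b_{w,k}(\z_{S(w,k)})\quad\text{almost everywhere, for all }w,k .
\]
By (L), every reduced strategy has a representing sequence: lift each $b_{w,k}$ and truncate to the rate bounds.

\begin{lemma}\label{L4}
If plain profiles $b_m$ represent a reduced profile $b$, then $\ulim\langle f,b_m\rangle=\langle f,b\rangle$ for every admissible $f$.
\end{lemma}

\begin{prop}\label{P3}
Let $a_m$ be $\varepsilon_m$-equilibria of the plain game, with $\varepsilon_m\to0$, whose outcomes converge to $\mu$. Then $\mu$ is the outcome of a pure NE of the keyed game.
\end{prop}

\noindent{\bf Proof:} Apply Lemma \ref{L3} to the functions $\ulim(a^i_m)_{w,k}$. By (b), the $a_m$ represent a reduced profile $a$. By Lemma \ref{L4}, its outcome is $\mu$.

Let $c$ be a reduced strategy of agent $i$, represented by $c_m$. Lemma \ref{L4} gives
\begin{equation}\label{edev}
U^i(c,a^{-i})=\ulim U^i(c_m,a_m^{-i})\le\ulim\big(U^i(a_m)+\varepsilon_m\big)=U^i(a).
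\end{equation}

Now let $c$ be any keyed strategy. Let $\Gamma$ be the compact group of arrays $g=(g_{e,S})_{e\in S}$ in $\mathbb R/\mathbb Z$ such that $\sum_{e\in S}g_{e,S}=0$ for every $S$. It acts on the key of each slot by translation. This action preserves measure and fixes every $\xi_S$.

Put $c^g_k(h,x)=c_k(gh,gx)$. Then \eqref{eR} gives $R^{c^g}(h,t)=R^c(gh,t)$. The function $f^i$ and the likelihoods $L^{a^j}$ are invariant under $\Gamma$. A change of variables therefore gives $U^i(c^g,a^{-i})=U^i(c,a^{-i})$.

Let $\bar c$ be the average of the $c^g$ under Haar measure. By Lemma \ref{L1}, it earns the same utility as $c$. By \eqref{emix}, it is invariant under $\Gamma$.

Two assignments of keys to a set $S$ that give the same $\xi_{S'}$ for all $S'\subseteq S$ differ by an element of $\Gamma$. Indeed, for $S'\not\subseteq S$ any discrepancy can be cancelled at a slot of $S'\setminus S$. So $\bar c$ is unchanged if we put all of $\xi_{S'}$ in one fixed slot of $S'$, for each $S'\subseteq S$, and set the other shares to zero. This shows that $\bar c$ is reduced. Now \eqref{edev} applies to $\bar c$, and $c$ is not profitable. \eop

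\subsection{Completing the proofs of Theorems \ref{T1} and \ref{T2}}

Propositions \ref{P2} and \ref{P3} give the equivalence in Theorem \ref{T2}. The set of limits is the intersection, over $\varepsilon>0$, of the closures of the sets of $\varepsilon$-equilibrium outcomes. These closures are nested and compact, and they are nonempty by Proposition \ref{P1}. This proves Theorem \ref{T2}, and also gives a pure keyed NE $a$.

For each agent $j$, translate the keys of the slots that she alone observes by independent uniform amounts. Let $\bar a^j$ be the resulting average of $a^j$. By \eqref{emix}, it ignores those keys. They enter no factor of the density except that of agent $j$. So replacing $a^j$ by $\bar a^j$ changes no utility, whatever the others play. Hence $\bar a$ is an NE, which proves Theorem \ref{T1}. \eop

\section{An example without equilibrium}

We prove Theorem \ref{T3}. The game forces the search rate of one agent to oppose its own value under the doubling map $\tau(x)=2x \bmod 1$.

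\noindent{\bf Clocks:} Let $T=\ln2$, and let $\gamma>0$ be small. Call $X=(1-e^{-t})/\gamma$ the \emph{position} of time $t$. A clock of rate $1$ started at time $0$ rings before position $X$ with probability $\gamma X$. If started at position $X$, it rings before the deadline with probability
\[
q(X)=1-\frac1{2(1-\gamma X)} .
\]
On $[0,2]$ we have $q=\frac12+O(\gamma)$ and $q'=O(\gamma)$. All constants in $O(\gamma)$ below are absolute.

Every clock closes after its first contact. Only the first of the following clocks is shared. A clock that does not ring has position $\infty$.
\begin{itemize}
\item Agent 1 owns a public clock with rate in $[1,2]$. Its contact, the \emph{announcement}, has position $P$. Put $x=P-1$.
\item Agent 2 owns a clock with rate in $[0,1]$ that opens at the announcement. Let $Y$ indicate that it rings.
\item Agent 3 owns a clock with rate in $[0,2]$, whose contact has position $Q$.
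\item Agent 4 observes a chance clock of rate $1$, whose contact has position $Z$. She owns five clocks with rates in $[0,1]$, and $D_0,\dots,D_4$ indicate that they ring. Clock $0$ opens at $P$, clock $4$ opens at $Z$, and the other three open when both contacts have occurred.
\item Three chance clocks of rate $1$ are seen by nobody.
\end{itemize}

\noindent{\bf Rewards:} Let $H(\zeta)=(1-\zeta)(6+\zeta)/4$, and set
\begin{align*}
u^4&=D_0\,x(1-x)+D_1(x-Z)+D_2\big(\tfrac x2-Z\big)+D_3\big(\tfrac{1+x}2-Z\big)+D_4(1-Z),\\
u^1&=-D_0(4Y-1),\\
u^3&=-u^2=\big(\ind_{\{Q<Z\}}-\gamma Z\big)\ind_{\{Z<P\}}\,\Delta,\\
\Delta&=D_0\Big[\tfrac12(D_2+D_3)-D_1(4Y-1)\Big]-\tfrac\gamma2D_4H(Z).
\end{align*}
A term is zero when one of its indicators is zero.

Positions enter through monomials $P^jZ^l$ with $j+l\le3$. Replace such a monomial by $\gamma^{-j-l}$ times the indicator that $j$ specified hidden clocks ring before $P$ and $l$ other specified hidden clocks ring before $Z$. This leaves all expected utilities unchanged, and the payoffs then depend only on the word. We analyse the polynomial form.

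Suppose that an NE exists, allowing a public lottery at the announcement. By Lemma \ref{L1}, which applies with the lottery as part of the history, we may take the NE to be pure. A lottery at time $0$ cannot help: almost every value of it would give an NE of the remaining game, as one sees by testing a countable $L^1$-dense set of deviations.

\noindent{\bf Step 1: agent 4.} Agent 1 sees nothing before the announcement. So she uses a deterministic rate, and $P$ is independent of $Z$ and has a positive density before the deadline.

Agent 4 cannot influence the others. She knows the coefficient of $D_l$ in $u^4$ when clock $l$ opens, and it is almost surely nonzero. Her best response is therefore to run clock $l$ at full rate if the coefficient is positive, and at rate zero otherwise. Given $P$, $Z$ and the lottery, the variables $D_0,\dots,D_4,Y,Q$ are then independent.

\noindent{\bf Step 2: agents 2 and 3.} For $x\in(0,1)$, let $a(x)\in[1,2]$ be the rate of agent 1 at position $1+x$, and let
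\[
y(x)=E[4Y-1\mid P=1+x].
\]
Agent 2 can achieve any Borel function $y$ with $-1\le y(x)\le4q(1+x)-1$.

Let $G(X)=\Pr(P>X)$. On $[0,2]$ we have $G=1+O(\gamma)$ and $G'=O(\gamma)$. Put
\[
g(x)=-\frac4\gamma\,q(1+x)^2\,G'(1+x)=a(x)\,\omega(x),\qquad\text{where }\ \omega(x)=\frac{4q(1+x)^2G(1+x)}{1-\gamma(1+x)}=1+O(\gamma).
\]
Let $d(\zeta)=E[\ind_{\{Z<P\}}\Delta\mid Z=\zeta]$. By Step 1, $d(\zeta)=0$ for $\zeta>1$. For $\zeta<1$,
\begin{align}
\frac4\gamma\,d(\zeta)&=\int_0^1g(x)\Big[\tfrac12\ind_{\{x/2>\zeta\}}+\tfrac12\ind_{\{(1+x)/2>\zeta\}}-y(x)\ind_{\{x>\zeta\}}\Big]dx-2q(\zeta)G(\zeta)H(\zeta)\nonumber\\
&=\int_\zeta^1\big[g(\tau x)-g(x)y(x)-c(x)\big]dx .\label{ed}
\end{align}
Here $c=-(2qGH)'$, so that $c(x)=\frac54+\frac x2+O(\gamma)$, and we used $H(1)=0$.

Let $F(\zeta)$ be the probability that the clock of agent 3 rings before position $\zeta$, given no announcement by then. Then
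\[
U^3=-U^2=\gamma\int_0^1\big(F(\zeta)-\gamma\zeta\big)\,d(\zeta)\,d\zeta .
\]
Agent 3 secures $0$ by using the constant rate $1$. Agent 2 secures $0$ by choosing $y=(g\circ\tau-c)/g$. This choice is feasible because its modulus is at most $\frac34+O(\gamma)$. So $U^3=0$, and the constant rate $1$ is a best response of agent 3.

Perturb this rate to $1+\lambda\varphi(t)$, with $\varphi$ bounded, and differentiate at $\lambda=0$. Writing $t(\zeta)$ for the time with position $\zeta$, we get
\[
\int_0^1e^{-t(\zeta)}\Big(\int_0^{t(\zeta)}\varphi\Big)d(\zeta)\,d\zeta=0 .
\]
Since $\varphi$ is arbitrary, $d=0$ almost everywhere. Differentiating \eqref{ed} gives
\begin{equation}\label{ecopy}
g(x)y(x)=g(\tau x)-c(x)\quad\text{for almost every }x\in(0,1).
\end{equation}

\noindent{\bf Step 3: agent 1.} An announcement at time $t$ is worth $v(t)=-q(1+x)y(x)$ to agent 1 if its position is $1+x\in(1,2)$, and $v(t)=0$ otherwise. The function $v$ does not depend on her rate. Writing that rate as $b(t)$, her utility is $\int_0^Tb(t)e^{-\int_0^tb}\,v(t)\,dt$. Its derivative in a direction $\varphi$ is
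\[
\int_0^T\varphi(t)\,e^{-\int_0^tb}\big(v(t)-V(t)\big)dt,\qquad V(t)=\int_t^Tb(s)e^{-\int_t^sb}\,v(s)\,ds .
\]
Thus, almost everywhere, her rate is $2$ where $v>V$ and $1$ where $v<V$.

Now $|v|\le1$, and $v$ vanishes outside a time interval of length $O(\gamma)$. Hence $V=O(\gamma)$. By \eqref{ecopy}, for almost every $x\in(0,1)$,
\begin{equation}\label{eflip}
a(x)=2\ \text{ if }a(\tau x)<\theta(x),\qquad a(x)=1\ \text{ if }a(\tau x)>\theta(x),
\end{equation}
where, with $V$ evaluated at position $1+x$,
\[
\theta(x)=\frac{c(x)-Vg(x)/q(1+x)}{\omega(\tau x)}=\frac54+\frac x2+O(\gamma).
\]
Fix $\gamma$ so small that this error is below $\frac18$ and the choice of $y$ in Step 2 is feasible. Then $1<\theta<2$, and $\theta$ takes different values at the two preimages $x/2$ and $(1+x)/2$ of almost every $x$.

\noindent{\bf Step 4: the contradiction.} Let $W=\{x:1<a(x)<2\}$. For almost every $x\in W$, \eqref{eflip} gives $a(\tau x)=\theta(x)$, and hence $\tau x\in W$. This equality can hold for at most one of the two preimages of a point. So the Lebesgue measure of $W$ is at most half of itself, and $W$ is null.

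Therefore $\psi=2a-3$ takes only the values $\pm1$, and \eqref{eflip} says that $\psi=-\psi\circ\tau$. It follows that $\psi(x)=\psi(4^jx\bmod1)$ for every $j$. All nonconstant Fourier coefficients of $\psi$ then vanish, so $\psi$ is constant. This contradicts $\psi=-\psi\circ\tau$ and proves Theorem \ref{T3}. \eop

\smallskip
\noindent{\bf Remark:} The lottery at the announcement fails because agent 1 chooses her rate before it is drawn, and so responds only to an average. With keys she can respond to each key separately. We make no claim about lotteries drawn at other times.

\section*{Conclusions}

For finite-horizon Poisson search games with fixed audiences, open loop control until an information update always yields approximate equilibria. Their limit outcomes are exactly the equilibrium outcomes of one explicit game, in which every contact carries a payoff-irrelevant key. The same construction works for every pattern of overlapping audiences. Our proof uses two features of the model: each agent sees the contacts of the clocks she controls, and she knows the slot of every contact she sees. We do not treat jointly controlled clocks, audiences that depend on the result of a contact, or nonlinear effort costs.

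\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{L1}:} The function $R^a$ is determined by the following linear rules.
\begin{itemize}
\item It starts at $1$.
\item Between contacts, $\partial_tR^a=-R^a\sum_{k\text{ own}}\int a_k\,d\kappa$. The integral over $\kappa$ is omitted in the plain game.
\item At an own contact $(k,x)$, it is multiplied by $a_k(h,x)$.
\item At any other contact, it is unchanged.
\end{itemize}
Put $\bar R=E[R^{a^\rho}]$. By \eqref{emix}, $E[R^{a^\rho}a_k^\rho]=\bar R\,\bar a_k$, including where $\bar R=0$. Taking expectations in the integrated rules shows that $\bar R$ obeys them with the rates $\bar a$. Hence $\bar R=R^{\bar a}$. Being a weighted mean, $\bar a$ respects the rate bounds. \eop

\medskip
\noindent{\bf Proof of Lemma \ref{L2}:} The products in \eqref{eR} for $L^{b^\Phi}(h)$ and $L^b(\Phi h)$ are equal, and are at most $B^r$. Consider a cell with no contact of $h$. The preceding history is constant on it, and $\Phi$ preserves its measure, so the two exponents receive the same contribution from it. There are at most $r$ other cells, and each contributes at most $|K|B\delta$. So we may take $C_r=r|K|B^{r+1}$. \eop

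\medskip
\noindent{\bf Proof of Lemma \ref{L3}:} Let $\F_S^*$ be generated by the $\F_{S'}$ with $S'\subsetneq S$ and the times $t_e$ with $e\in S$. The times are redundant when $|S|\ge2$.

\emph{Step 1: there is a uniform $\F_S$-measurable variable independent of $\F_S^*$.} Let $\Theta_S$ be the $\mathcal U$-limit of the fractional part of $m\prod_{e\in S}x_e$. It suffices to show that $E[\exp(2\pi\mathrm ij\Theta_S)\mid\F^*_S]=0$ for each integer $j\ne0$.

For $|S|=1$, test against continuous functions of the time and apply the Riemann--Lebesgue lemma. For $|S|\ge2$, by (L), it suffices to test against limits of products $\prod_{e\in S}g_{e,m}$, where $|g_{e,m}|\le1$ and $g_{e,m}$ does not depend on $x_e$. One application of the Cauchy--Schwarz inequality in each coordinate gives the box-norm bound (see \cite{Go})
\[
\Big|\int\exp\Big(2\pi\mathrm ijm\prod_ex_e\Big)\prod_eg_{e,m}\,dx\Big|^{2^{|S|}}\le\iint\exp\Big(2\pi\mathrm ijm\prod_e(x_e-x'_e)\Big)dx\,dx' .
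\]
The right side tends to $0$ as $m\to\infty$, because $\prod_e(x_e-x_e')$ has a density.

\emph{Step 2: construction of $\xi_S$.} Start with countable families $\mathcal C_S$ of bounded $\F_S$-measurable functions. Let $\mathcal C_S$ contain the given functions belonging to $S$, the variable $\Theta_S$, and the times $t_e$ with $e\in S$.

For each $S$ and each finite product $F$ of members of $\bigcup_{S'\subseteq S}\mathcal C_{S'}$, consider $E[F\mid\F^*_S]$. It is measurable with respect to the times and countably many sets from the $\F_{S'}$ with $S'\subsetneq S$. Add the indicators of those sets to the corresponding $\mathcal C_{S'}$. Repeat this countably many times. The families remain countable.

Let $\mathcal A_S$ be generated by the final $\mathcal C_{S'}$ with $S'\subseteq S$. Let $\mathcal A^*_S$ be generated by those with $S'\subsetneq S$ and the times in $S$. By the monotone class theorem, $E[F\mid\F^*_S]$ has an $\mathcal A_S^*$-measurable version for every bounded $\mathcal A_S$-measurable $F$.

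Choose a real variable $W_S$ that generates $\mathcal A_S$. Its conditional distribution function $H_S$ given $\F^*_S$ can thus be taken $\mathcal A^*_S$-measurable. It is almost surely continuous, because $\Theta_S$ is a function of $W_S$ and is conditionally uniform. So $\xi_S=H_S(W_S)$ is uniform and independent of $\F^*_S$. Also $W_S=H_S^{-1}(\xi_S)$ almost surely. Hence $\mathcal A_S$ is generated by $\mathcal A_S^*$ and $\xi_S$, up to null sets. Induction on $|S|$ proves (b).

\emph{Step 3: independence.} Put $Z_S=\xi_S$ for $|S|\ge2$, and $Z_{\{e\}}=(t_e,\xi_{\{e\}})$. Each $Z_S$ is uniform and is independent of the $\sigma$-algebra generated by the $\F_{S'}$ with $S'\subsetneq S$. To prove (a), it suffices to show that
\begin{equation}\label{eind}
E\Big[F\prod_{S'\in\mathcal S}\varphi_{S'}(Z_{S'})\Big]=0 .
\end{equation}
Here $F$ is bounded and $\F_J$-measurable, $\mathcal S$ is a nonempty finite family of sets not contained in $J$, and the $\varphi_{S'}(Z_{S'})$ are bounded with mean zero.

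Choose $M\in\mathcal S$ maximal under inclusion. By (L), write each factor as a limit of functions of its own coordinates. For each $m$, Fubini's theorem lets us fix the coordinates outside $M$ without decreasing the modulus of the integral. Every factor except the one for $M$ now depends on a proper subset of $M$. Passing to the limit bounds the modulus of \eqref{eind} by $|E[\varphi_M(Z_M)F']|$, where $F'$ is a product of functions of proper subsets of $M$. This expectation is zero. \eop

\medskip
\noindent{\bf Proof of Lemma \ref{L4}:} Fix an agent, a private word $w$ with slot set $J$, and an own clock $k$ with next slot $e$. Put $S=J\cup\{e\}$, and for $s\in[0,1]$ define
\[
\Lambda_m(s)=\int_0^s(b_m)_{w,k}(x_J,x_e)\,dx_e .
\]
Let $\Lambda(\z_J,s)$ be the integral of $b_{w,k}(\z_S)\ind_{\{t_e\le s\}}$ over the coordinates of $\z_S$ that are not in $\z_J$.

By \eqref{econd} and Lemma \ref{L3}(a), for each rational $s$,
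\[
\ulim\Lambda_m(s)=E\big[b_{w,k}(\z_S)\ind_{\{t_e\le s\}}\mid\F_J\big]=\Lambda(\z_J,s)\quad\text{almost everywhere.}
\]
All these functions are $B$-Lipschitz in $s$. So, outside one null set, $\ulim\Lambda_m(s_m)=\Lambda(\z_J,\ulim s_m)$ for every sequence $(s_m)$. Property (a) for the keys \eqref{eshare} shows that $\Lambda(\z_J,s)$ is also the integrated keyed intensity $\int_{t(x_e)\le s}b_{w,k}\,dx_e$.

Now fix a word of the full history, and let $S$ be its slot set. Where the times follow the order of this word, \eqref{eR} expresses $\prod_jL^{b_m^j}$ as a fixed continuous function of finitely many bounded quantities. These are values of the $(b_m)_{w,k}$, and values of the $\Lambda_m$ at $0$, $1$ and the contact times. Its $\mathcal U$-limit is therefore the keyed likelihood $\prod_jL^{b^j}$, written as a function of $\z_S$.

Multiply by $f$ and by the indicator of the order. This is a fixed bounded Borel function of the times. Integrate using (L). Since $\z_S$ has the same law on the ultrapower and in the keyed game, the contribution of this word to $\langle f,b_m\rangle$ converges along $\mathcal U$ to its contribution to $\langle f,b\rangle$. Words longer than $r$ contribute at most $\int_{|h|>r}|f|B^{|h|}dh$ to either side, and this tends to $0$ as $r\to\infty$. \eop

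\begin{thebibliography}{99}
\bibitem{KMA} V. Kavitha, M. Maheshwari and E. Altman, ``Acquisition games with partial-asymmetric information,'' arXiv:1909.06633, 2019.
\bibitem{SK} V. Singh and V. Kavitha, ``Asymmetric information acquisition games,'' arXiv:2009.02053, 2020.
\bibitem{Altman} E. Altman, ``A stochastic game approach for competition over popularity in social networks,'' \emph{Dyn. Games Appl.}, vol. 3, 2013.
\bibitem{MW} P. Milgrom and R. Weber, ``Distributional strategies for games with incomplete information,'' \emph{Math. Oper. Res.}, vol. 10, 1985.
\bibitem{GMP} M. Greinecker, M. Meier and K. Podczeck, ``Sequential equilibria in a class of infinite extensive form games,'' arXiv:2604.25784, 2026.
\bibitem{MR} R. Myerson and P. Reny, ``Perfect conditional $\varepsilon$-equilibria of multi-stage games with infinite sets of signals and actions,'' \emph{Econometrica}, vol. 88, 2020.
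\bibitem{JLS} R. Jacobovic, Y. J. Levy and E. Solan, ``Bayesian games with nested information,'' \emph{Theoretical Economics}, vol. 21, 2026.
\bibitem{St} M. B. Stinchcombe, ``Correlated equilibrium existence for infinite games with type-dependent strategies,'' \emph{J. Econ. Theory}, vol. 146, 2011.
\bibitem{KPS} M. A. Khan, A. P. Pedersen and M. B. Stinchcombe, ``All games have equilibria,'' arXiv:2607.15452, 2026.
\bibitem{Ge} F. Gensbittel, ``Continuous-time Markov games with asymmetric information,'' arXiv:1802.08536, 2018.
\bibitem{L13} Y. J. Levy, ``Continuous-time stochastic games of fixed duration,'' \emph{Dyn. Games Appl.}, vol. 3, 2013.
\bibitem{L21} Y. J. Levy, ``An update on continuous-time stochastic games of fixed duration,'' \emph{Dyn. Games Appl.}, vol. 11, 2021.
\bibitem{HRR} C. Harris, P. Reny and A. Robson, ``The existence of subgame-perfect equilibrium in continuous games with almost perfect information: A case for public randomization,'' \emph{Econometrica}, vol. 63, 1995.
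\bibitem{Ma} A. Manelli, ``Cheap talk and sequential equilibria in signaling games,'' \emph{Econometrica}, vol. 64, 1996.
\bibitem{Wi} H. S. Witsenhausen, ``Equivalent stochastic control problems,'' \emph{Math. Control Signals Systems}, vol. 1, 1988.
\bibitem{Ku} H. W. Kuhn, ``Extensive games and the problem of information,'' in \emph{Contributions to the Theory of Games II}, Princeton, 1953.
\bibitem{ES} G. Elek and B. Szegedy, ``A measure-theoretic approach to the theory of dense hypergraphs,'' \emph{Adv. Math.}, vol. 231, 2012.
\bibitem{AM} R. J. Aumann and M. Maschler, \emph{Repeated Games with Incomplete Information}, MIT Press, 1995.
\bibitem{Si} R. S. Simon, ``Games of incomplete information, ergodic theory, and the measurability of equilibria,'' \emph{Israel J. Math.}, vol. 138, 2003.
\bibitem{He} Z. Hellman, ``A game with no Bayesian approximate equilibria,'' \emph{J. Econ. Theory}, vol. 153, 2014.
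\bibitem{L13b} Y. J. Levy, ``Discounted stochastic games with no stationary Nash equilibrium: Two examples,'' \emph{Econometrica}, vol. 81, 2013; corrigendum with A. McLennan, vol. 83, 2015.
\bibitem{Lo} P. A. Loeb, ``Conversion from nonstandard to standard measure spaces and applications in probability theory,'' \emph{Trans. Amer. Math. Soc.}, vol. 211, 1975.
\bibitem{AFHL} S. Albeverio, J. E. Fenstad, R. H{\o}egh-Krohn and T. Lindstr{\o}m, \emph{Nonstandard Methods in Stochastic Analysis and Mathematical Physics}, Academic Press, 1986.
\bibitem{Go} W. T. Gowers, ``Hypergraph regularity and the multidimensional Szemer\'edi theorem,'' \emph{Ann. of Math.}, vol. 166, 2007.
\end{thebibliography}
\end{document}
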